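# Space efficiency in storing optimum synopses for every budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Histogram and wavelet algorithms can report the optimum error for every budget $B$ at once. Keeping the synopses themselves for every budget appears to need quadratic space. We show that much less is often enough. For any additive bucket error, the optimum histograms of $n$ items for budgets $1,\dots,K$ fit in $O(\min\{K^2,n\sqrt K\})$ words, and each can be read off in $O(B)$ time. V-Optimal histograms can contain this many distinct buckets. For Haar synopses that retain coefficients of the data, under maximum absolute error, all budgets can be computed and stored in $O(n^{5/3})$ time and space, again with $O(B)$ retrieval. This space is optimal up to logarithmic factors among representations that share subtrees. Finally, consider arbitrary convex per-item losses and encodings that are decoded without the input. The histograms for all budgets then take $\Theta(n^{3/2})$ bits in the worst case, while the wavelet synopses take $\Theta(n^2)$.

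## 1 Introduction

Histograms and Haar wavelets summarize $n$ numbers by $B$ buckets or $B$ coefficients. The right $B$ is often unknown at construction time, because it depends on the memory available later or on the accuracy a user asks for.

Guha [7] showed that one optimum synopsis can be built in $O(n)$ space. He also computed the *spectrum* of wavelet errors, one for each budget, in the same space, and remarked that holding the coefficients for all budgets seems to need $\Omega(n^2)$ space. The remark is plausible: the synopses have total size $\Theta(n^2)$, and they are not nested. One can keep the data and recompute, but then each request costs a full dynamic program (DP).

**Question** *We study the following:*

1. *Can the optimum synopses for all budgets be stored in far less than $n^2$ space, so that each is read off in $O(B)$ time?*
2. *Can such a structure be built without a quadratic table?*
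3. *How far can the space be reduced, and is the answer the same for histograms and wavelets?*

**Example 1: Histograms.** The DP of Jagadish *et al.* [9] finds the optimum histograms for all budgets up to $K$ in $O(n^2K)$ time. Its table takes $O(nK)$ words, and explicit lists take $O(K^2)$. The method of [7] uses $O(n)$ words but spends $O(n^2B)$ time per histogram. For sorted data, Grønlund *et al.* [6] obtain $O(n)$ space and $O(n)$ time per request. They use the Monge property, which fails on unsorted data. Histograms are shortest paths with a prescribed number of edges, and the general oracles for such distances [15] use $\tilde O(n^2)$ space. For $K=n$ and general data we know of no earlier structure with $n^{2-\Omega(1)}$ space and $O(B)$ retrieval.

**Example 2: Wavelets.** Garofalakis and Kumar [4] gave a DP that selects the best $B$ coefficients under maximum error. Guha [7] reduced its time to $O(n^2)$ for the entire spectrum. Muthukrishnan [12] and Karras *et al.* [10] gave faster methods for a single budget or a single error target.

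**Related techniques.** Splitting a sequence at its highest random priority is the idea of treaps [14]. Making equal pieces split equally, so that they can be shared, goes back to Pugh and Teitelbaum [13]. Kociumaka *et al.* [11] bound the size of such representations by counting distinct substrings.

Coppersmith and Elkin [3] show that $p$ shortest paths can be chosen to use $O(n\sqrt p)$ edges. Their paths never separate and rejoin, whereas ours may do so many times. Our counting bound uses Chow's argument for threshold functions [1], and its closest relative is the count of shortest path systems by Cizma and Linial [2].

The wavelet algorithm is a meet-in-the-middle computation [8]. Small subtrees are also treated separately in [12], where this saves a logarithmic factor.

### 1.1 Our contributions and overview

- Section 3 gives a general bound on storing families of paths.
- Section 4 treats histograms with any additive bucket error. Budgets $1,\dots,K$ fit in $O(\min\{K^2,n\sqrt K\})$ words. If bucket errors take constant time to evaluate, the structure is built in $O(n\sqrt K)$ space and $O(n^2K)$ expected time. V-Optimal histograms can have $\Omega(\min\{K^2,n\sqrt K\})$ distinct buckets.
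- Section 5 treats wavelets. For maximum absolute error, all budgets take $O(n^{5/3})$ time and space, and any representation that shares subtrees needs $\Omega((n/\log n)^{5/3})$ nodes in the worst case. For weighted or relative maximum error, $O(n^{7/4})$ words suffice.
- For arbitrary convex per-item losses, the worst-case encoding size for all budgets is $\Theta(n^{3/2})$ bits for histograms and $\Theta(n^2)$ bits for wavelets. So the remark in [7] fails for maximum error but holds, in bits, for general losses.

Each lower bound concerns one of the two models defined next. None is a bound for arbitrary data structures that may consult the input.

## 2 Definitions and Preliminaries

The data is $x_1,\dots,x_n$. A word holds a number or a pointer, and arithmetic takes unit time. A bucket $(u,v]$ consists of the items $u+1,\dots,v$.

**Problem 1 (Histograms)** *Given an error $e(I)$ for each bucket $I$, partition the items into $B$ buckets of least total error.*

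In the V-Optimal case, $e(I)$ is the sum of squared deviations from the mean of $I$.

For wavelets, $n$ is a power of two. The Haar coefficients consist of the overall average and one coefficient $c_v$ for each internal node $v$ of a complete binary tree on the items. Any choice of coefficients corresponds to some data. Dropping $c_v$ adds $c_v$ to the error of each item under its left child, and $-c_v$ under its right child. Dropping the average adds it to every error. We write $\Delta_v$ for the coefficients in the subtree of $v$. The *incoming value* at $v$ is the error contributed by the dropped coefficients above $v$.

**Problem 2 (Wavelets)** *Keep a set $S_B$ of at most $B$ coefficients, unchanged, so that the reconstruction error is least.*

A *pointwise measure* charges $\sum_i f_i(\hat x_i)$ for an approximation $\hat x$, where each $f_i$ is strictly convex with minimum $f_i(x_i)=0$. For histograms this means $e(I)=\min_z\sum_{i\in I}f_i(z)$.

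We consider two ways of storing the solutions for many budgets.

- A **shared representation** is a directed acyclic graph in which each synopsis unfolds, from its own root, into a binary tree. For histograms the leaves are the buckets. For wavelets, every distinct nonempty set $S_B\cap\Delta_v$ has a node. The back pointers of the standard DPs give representations of this kind.
- An **encoding** is a bit string from which the boundaries, or the coefficient indices, of an optimum synopsis can be recovered for each budget. The decoder has unlimited time but sees neither the data nor the measure.

A shared representation yields a histogram in $O(B)$ time. For wavelets we omit empty sets, and we bypass every node that keeps nothing and has only one nonempty child. A synopsis then unfolds into at most $2B$ nodes.

## 3 The general technique

A *path* is an increasing sequence of integers from $0$ to $n$. An *$h$-run* consists of $h$ consecutive steps of a path, and is identified with its $h+1$ points. A family of paths is *consistent* if any two of its runs with the same ends and the same $h$ are equal.

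Give $1,\dots,n-1$ a uniformly random order of priority, and give $0$ and $n$ infinite priority. A run is *exposed* if both of its ends have higher priority than all its inner points. Single steps and whole paths are exposed. An exposed run with $h\ge2$ splits, at its highest inner point, into two exposed runs. So one node per distinct exposed run gives a shared representation.

**Theorem 3.1** *In a consistent family of $K\le n$ paths with at most $K$ steps each, the expected number of distinct exposed runs is at most $8n\sqrt K+K(2\ln K+3)=O(n\sqrt K)$.*

**Proof:** Fix $h$ and let $D=\sqrt{hK}$. By consistency, at most $nD$ distinct $h$-runs have their ends within distance $D$. The spans of the $h$-runs of one path add up to at most $hn$, so at most $hn/D$ of them are longer. Hence the family has at most $nD+Khn/D=2n\sqrt{hK}$ distinct $h$-runs.

An $h$-run that avoids $0$ and $n$ is exposed with probability $2/(h(h+1))$. These runs contribute at most
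$$4n\sqrt K\sum_{h\ge1}\frac1{\sqrt h\,(h+1)}\le 8n\sqrt K .$$
Each path has at most two $h$-runs that contain exactly one of $0$ and $n$, and each is exposed with probability $1/h$. Together with the whole path, they contribute at most $2\ln K+3$ per path. ∎

## 4 Example I: Histograms

### 4.1 The algorithm of [9]

The least error of $b$ buckets on the first $i$ items satisfies
$$E[i,b]=\min_{j<i}\{E[j,b-1]+e((j,i])\}.$$
Let the back pointer be the smallest minimizing $j$. Following pointers from $(n,B)$ gives a histogram $H_B$. Among the optima, its boundary sequence is lexicographically first when read from the right.

**Lemma 4.1** *The histograms $H_1,\dots,H_K$ form a consistent family.*

**Proof:** Suppose two different runs have the same ends and the same number of buckets. Either can replace the other without changing a budget, so by optimality their errors are equal. Replacing the lexicographically later run by the earlier one then contradicts the choice of its histogram. ∎

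### 4.2 Applying the technique

**Theorem 4.2** *For any bucket error and any $K\le n$, the histograms $H_1,\dots,H_K$ have a shared representation of $O(\min\{K^2,n\sqrt K\})$ words. If $e$ can be evaluated in constant time, it can be built in $O(n^2K)$ expected time and $O(n\sqrt K)$ additional space.*

**Proof:** The size bound follows from Theorem 3.1 and from $\sum_{B\le K}(2B-1)=K^2$.

For the construction we use checkpoints, as in [5]. Run the DP and save every $\lceil\sqrt K\rceil$-th row. Then recompute the groups of rows between checkpoints, last group first, with their back pointers. This presents the rows in the order $b=K,\dots,1$ within $O(n\sqrt K)$ space. Keep one cursor for each budget $B$, which starts at $n$ in row $B$ and follows the pointers. All the histograms are thus produced together, from right to left.

For each budget keep a stack of exposed runs covering the part read so far. When a boundary $p$ arrives, push its bucket. Then merge the top two runs for as long as the boundary between them has lower priority than $p$. Each run is looked up, and inserted if new, in one balanced search tree keyed by its ends and its number of buckets. This costs $O(K^2\log n)$ time in total.

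The boundaries on a stack lie on one root-to-leaf path of a treap, whose expected height is $O(\log K)$ [14]. So the expected space is $O(n\sqrt K)$. We restart with new priorities if twice this bound is exceeded, which happens with probability at most $1/2$. ∎

### 4.3 Counting bits

**Theorem 4.3** *Over all bucket errors, there are at most $\exp(\pi\sqrt{2/3}\;n\sqrt K)$ different sequences $(H_1,\dots,H_K)$. Hence they have an encoding of $O(n\sqrt K)$ bits.*

**Proof:** We claim that the sequence is determined by the number of times each bucket occurs in it. Let $(H_B)$ arise from $e$. Adding $\eta2^u$ to $e((u,v])$, for small $\eta>0$, makes every $H_B$ the unique optimum. If $(H'_B)$ has the same bucket counts, then $\sum_Be(H'_B)=\sum_Be(H_B)$. Since $e(H'_B)\ge e(H_B)$ for each $B$, all these are equalities, and so $H'_B=H_B$.

The buckets, counted with multiplicity, have total length $nK$. There are at most $n$ buckets of each length. So for every $\gamma>0$ the logarithm of the number of count vectors is at most
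$$\gamma nK-n\sum_{\ell\ge1}\ln(1-\exp(-\gamma\ell))=\gamma nK+n\sum_{j\ge1}\frac1{j(\exp(\gamma j)-1)}\le\gamma nK+\frac{n\pi^2}{6\gamma}.$$
Take $\gamma=\pi/\sqrt{6K}$. ∎

### 4.4 A hard data set

The data will be a straight line plus a zigzag. As the budget grows, the zigzag is cut into singletons from the right. This moves the end of the remaining line, and the long buckets on the line move with it.

Assume that $K\le n$ exceeds a large constant. Put
$$L=\lfloor\sqrt K/5\rfloor,\qquad m=\min\{\lfloor n/2\rfloor-1,\;L^3\}.$$
Then $10L^2\le m\le L^3$ and $mL=\Omega(\min\{K^2,n\sqrt K\})$. Define
$$\lambda_s=\tfrac23s(s+1)(2s+1),\qquad\mu_s=(s+\tfrac12)^2,\qquad w_s=\lambda_s-\mu_s .$$
These are chosen so that
$$\rho_s(\ell):=\frac{\ell^3-\ell}{12}+\lambda_s-\mu_s\ell=\frac{(\ell-2s)(\ell-2s-2)(\ell+4s+2)}{12}.$$
Let $A_s$ be the positive root of $A^2-A=w_s$. Let $\Phi$ be the set of even integers in $[L,1.1L]$.

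The first $2m$ items form $m$ *pairs*:
$$x_{2j-1}=2j-1+a_j,\qquad x_{2j}=2j-a_j .$$
The last $|\Phi|L$ pairs are divided into *zones* of $L$ pairs, one for each $s\in\Phi$ in increasing order. Pairs in zone $s$ have amplitude $a_j=A_s$. Pairs before the zones have amplitude $A_{L-1}$. Every amplitude satisfies $L^3\le a_j^2\le1.8L^3$. If $Q_s$ pairs precede zone $s$, then $Q_s\ge m-L^2/10\ge0.99m$.

A bucket is *aligned* if it consists of whole pairs. A histogram of the $2m$ items is *$s$-tight* if, for some $q\in[Q_s,Q_s+L]$, it covers the first $q$ pairs by aligned buckets of $s$ or $s+1$ pairs and the rest by singletons. If it has $h$ aligned buckets, its size is $h+2(m-q)\le1.2L^2<K$.

**Lemma 4.4** *Let $s\in\Phi$, and suppose some $s$-tight histogram has $B$ buckets. Then all $s$-tight histograms with $B$ buckets have the same V-Optimal error. Every other histogram with at most $B$ buckets has error larger by at least $1$.*

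**Proof:** Write $a(i)$ for the amplitude of item $i$. Consider a bucket $I$ of $\ell$ items. Let $\alpha$ be the amplitude of the pair cut by its left end, or $0$ if none is cut. Define $\beta$ likewise at the right end. Expanding the squares gives
$$e(I)=\frac{\ell^3-\ell}{12}+\sum_{i\in I}\big(a(i)^2-a(i)\big)+\ell(\alpha+\beta)-\frac{(\alpha-\beta)^2}\ell .$$
Give item $i$ the price $p_i=\min\{\lambda_s,\;a(i)^2-a(i)+\mu_s\}$, and let $r(I)=e(I)+\lambda_s-\sum_{i\in I}p_i$. Then
$$r(I)=\rho_s(\ell)+\sum_{i\in I}\max\{0,\,a(i)^2-a(i)-w_s\}+\ell(\alpha+\beta)-\frac{(\alpha-\beta)^2}\ell .$$
We check that $r(I)$ is either $0$ or at least $1$.

- A singleton has $r=\lambda_s-p_i$. This is $0$ if $a(i)\ge A_s$, and at least $1$ otherwise.
- An aligned bucket has $r=0$ if it has $s$ or $s+1$ pairs, all of amplitude at most $A_s$. Otherwise $r\ge1$.
- Any other bucket with $2\le\ell\le L/4$ has $\rho_s(\ell)\ge\lambda_s-\mu_s\ell\ge L^3$. The subtracted term is at most $0.9L^3$, so $r\ge1$.
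- Any other bucket with $\ell>L/4$ has $\rho_s(\ell)\ge-L$ and $\ell(\alpha+\beta)\ge L^{5/2}/4$. The subtracted term is at most $7.2L^2$, so $r\ge1$.

A histogram with $B'$ buckets has error $\sum_ip_i-\lambda_sB'+\sum_Ir(I)$. Tight histograms have $\sum_I r(I)=0$.

Conversely, suppose $\sum_I r(I)=0$. Then there are no singletons before zone $s$, and only singletons after it. No aligned bucket follows a singleton, since fewer than $L\le s$ pairs of zone $s$ remain. So the histogram is $s$-tight, and the lemma follows. ∎

The remaining $n-2m$ items all receive one sufficiently large value, polynomial in $n$. With budget $B+1$, every optimum then has a boundary at $2m$, and by the lemma it spends $B$ buckets before that boundary. We ignore this padding from now on.

### 4.5 Lower bounds

**Theorem 4.5** *For all $K\le n$ there is a data set of $O(\log n)$-bit integers on which any choice of V-Optimal histograms for budgets $1,\dots,K$ has $\Omega(\min\{K^2,n\sqrt K\})$ distinct buckets.*

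**Proof:** We break the ties in Lemma 4.4. Add $\eta(j^2-m^4)$ to $x_{2j-1}$ and $\eta(j^2+m^4)$ to $x_{2j}$. Singletons still have no error. For an aligned bucket of $k$ pairs with mean pair index $\bar\jmath$, the derivative of the error at $\eta=0$ is
$$\tfrac43\,\bar\jmath\,(k^3-k)-2m^4\sum_{j\text{ in the bucket}}(2a_j-1).$$
Over a whole histogram, the first terms add up to at most $\frac43m^4$. So for small $\eta>0$, the optimum among the tight histograms first maximizes $q$ and then minimizes $\sum\bar\jmath(k^3-k)$.

Fix $s\in\Phi$ and $q\in[Q_s,Q_s+L)$. Write $q=hs+t$ with $0\le t<s$. Then $h\ge0.8m/L>2t$. Taking $t$ buckets of $s+1$ pairs and $h-t$ buckets of $s$ pairs gives a tight histogram of size $B=h+2(m-q)$.

This $q$ is the largest possible for budget $B$. Covering $q+d$ pairs with $d\ge1$ would require $h+2d$ aligned buckets, and $(h+2d)s>q+d$.

Exchanging a bucket of $k$ pairs with the following bucket of $k'$ pairs changes $\sum\bar\jmath(k^3-k)$ by $kk'(k^2-k'^2)$. Hence the unique optimum places the longer buckets first. It then has $h-t\ge0.4m/L$ buckets of $s$ pairs whose ends, counted in pairs, are congruent to $q$ modulo $s$. These buckets are different for different $(s,q)$. Their total number is at least $0.4m|\Phi|=\Omega(mL)$.

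All the gaps used, in the errors and in their derivatives, are at least $1$, and all quantities are polynomially bounded. So $\eta$ can be inverse polynomial, and the data can be rounded to inverse polynomial precision and scaled to integers. ∎

Thus Theorem 4.2 is optimal among shared representations. In the worst case, sharing begins to help only when $K$ exceeds $n^{2/3}$.

**Theorem 4.6** *For pointwise measures and all sufficiently large $K\le n$, an encoding of optimum histograms for budgets $1,\dots,K$ needs $\Omega(\min\{K^2,n\sqrt K\})$ bits in the worst case.*

**Proof:** We use the unperturbed data and measure lengths in pairs. Let $R=\lfloor m/(5L)\rfloor$. For $s\in\Phi$ and even $\tau\in[0,L/2)$, the *track* $(s,\tau)$ is the following sequence of buckets:

1. $\tau$ buckets of length $s+1$, and then $L-\tau$ of length $s$;
2. $R$ couples, each with one bucket of length $s$ and one of length $s+1$, in an order given by a free bit;
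3. a tail of such buckets, the same for all $\tau$, of total length $Q_s-Ls-R(2s+1)$.

The tail exists because its length is at least $0.4m\ge s^2$. The track ends at $Q_s+\tau$, and singletons complete it to a tight histogram. The size of this histogram does not depend on the bits, and for fixed $s$ it determines $\tau$.

Fix $s$. Let $z_i$ be the $i$-th boundary that track $(s,0)$ would have if all its couples had the shorter bucket first. The $z_i$ are at least $s$ apart. The $i$-th boundary of track $(s,\tau)$ is $z_i+\min\{i,\tau\}$ for $i\le L$, and is $z_i+\tau$ or $z_i+\tau+1$ afterwards. So two tracks never meet again once they separate, and the tracks for $s$ form a tree. Different values of $s$ use different bucket lengths.

Let $g$ be $0$ on singletons and on track buckets, and $1$ on the other aligned buckets of at most $3L$ items. An $s$-tight histogram on which $g$ vanishes follows the tree from $0$ to a point at least $Q_s$, so it follows an entire track. By Lemma 4.4, if we add $\eta g$ to the errors for small $\eta>0$, each completed track becomes the unique optimum for its budget. An encoding must therefore determine all $\Omega(|\Phi|LR)=\Omega(mL)$ bits.

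It remains to realize $g$ by a pointwise measure. Take $f_i(z)=(x_i-z)^2+\eta b_i(z)$, where $b_i$ is smooth, compactly supported, and constant near each bucket mean. Its values at these finitely many points can be prescribed freely. For small $\eta$, each $f_i$ is strictly convex and the best value for each bucket is still its mean. The error of $I$ increases by $\eta\sum_{i\in I}b_i(\text{mean of }I)$.

The mean of an aligned bucket is its midpoint. So aligned buckets with a common mean are nested, and the last item of each lies in none of the shorter ones. Going from short to long, up to $3L$ items, we choose the value at that last item so that the sum equals $g(I)$. All other prescribed values are $0$. In particular $b_i(x_i)=0$, because $|x_i-i|>3L$. The changes on the remaining buckets are harmless, since those buckets occur in no tight histogram. ∎

For $K\ge n^{2/3}$, Theorems 4.3 and 4.6 match at $\Theta(n\sqrt K)$ bits.

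## 5 Example II: Wavelets

### 5.1 Previous algorithms

We begin with maximum absolute error. Let $E[v,y,b]$ be the least error under $v$ with incoming value $y$, when at most $b$ coefficients of $\Delta_v$ are kept. If $v$ has children $v_L,v_R$, the recurrence of [4, 7] is
$$E[v,y,b]=\min\begin{cases}\min_{b'}\max\{E[v_L,y,b'],\,E[v_R,y,b-1-b']\}\\ \min_{b'}\max\{E[v_L,y+c_v,b'],\,E[v_R,y-c_v,b-b']\}.\end{cases}$$
A node with $m$ items has at most $2n/m$ incoming values and $m$ useful budgets, so it has $O(n)$ entries. The rows are nonincreasing in $b$. Each line of the recurrence can therefore be evaluated for all $b$ in $O(m)$ time, by always giving the next unit of budget to the child with the larger error. So each node costs $O(n)$ time.

### 5.2 A second table for small subtrees

**Theorem 5.1** *For maximum absolute error, optimum synopses for all budgets can be computed in $O(n^{5/3})$ time and space, as a shared representation with $O(B)$ retrieval.*

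**Proof:** The *local error* of an item under $v$ is the part of its error due to $\Delta_v$. If $v$ has $m$ items, each item has $\log_2m$ ancestors in $\Delta_v$. So the set $R_v$ of possible local errors has at most $m^2$ elements.

For $\alpha\in R_v$, let $F[v,\alpha,b]$ be the least $\beta$ such that keeping at most $b$ coefficients of $\Delta_v$ puts all local errors in $[-\beta,\alpha]$. It is $\infty$ if this is impossible. Other values of $\alpha$ are rounded down to $R_v$, and give $\infty$ if they are below $R_v$. A single item has $R_v=\{0\}$ and $F=0$. Then
$$F[v,\alpha,b]=\min\begin{cases}\min_{b'}\max\{F[v_L,\alpha,b'],\,F[v_R,\alpha,b-1-b']\}\\ \min_{b'}\max\{F[v_L,\alpha-c_v,b']-c_v,\,F[v_R,\alpha+c_v,b-b']+c_v\}.\end{cases}$$
By the same merging, this table takes $O(m^3)$ time and space. It does not depend on the incoming value.

Let $M$ be the power of two in $[n^{1/3},2n^{1/3})$. We compute $F$ at the nodes with at most $M$ items, at a total cost of $O(nM^2)$. At a node with exactly $M$ items,
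$$E[v,y,b]=\min_{\alpha\in R_v}\max\{y+\alpha,\;F[v,\alpha,b]-y\}.$$
The minimum occurs next to the place where the decreasing sequence $F[v,\alpha,b]-\alpha$ crosses $2y$. After sorting the incoming values, one merge for each $b$ finds all these places. This costs $O(M(M^2+n/M))=O(n)$ per node.

At the $O(n/M)$ higher nodes we use the recurrence for $E$, and at the top we keep or drop the average. The total cost is $O(nM^2+n^2/M)=O(n^{5/3})$. Every entry records its decision and the entries it was computed from. Bypassing entries as in Section 2 takes constant time per entry. ∎

**Theorem 5.2** *For the error $\max_jw_j|x_j-\hat x_j|$ with positive weights, which includes maximum relative error, all budgets have a shared representation of $O(n^{7/4})$ words.*

**Proof:** Let $\epsilon_B$ be the optimum error for budget $B$. Order sets of coefficients by size and then by $\sum_{i\in S}2^i$. Let $S_B$ be the first set with error at most $\epsilon_B$.

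By exchange, $S_B\cap\Delta_v$ is the first subset of $\Delta_v$ that achieves $\epsilon_B$ under $v$, given its incoming value $y$. If $v$ has $m$ items, this subset depends only on the position of $(y,\epsilon_B)$ among $2m^2$ lines. These are the lines $\epsilon=\pm w_j(y+\alpha)$, where $\alpha$ is a possible local error of item $j$. Their arrangement has $O(m^4)$ faces.

So $v$ has $O(\min\{n,m^4\})$ distinct subsets. Summing $(n/m)\min\{n,m^4\}$ over the powers of two $m$ gives $O(n^{7/4})$. ∎

### 5.3 The exponent 5/3 is optimal for shared representations

**Theorem 5.3** *For maximum absolute error there is integer data on which any choice of optimum synopses $S_0,\dots,S_n$ has $\Omega((n/\log n)^{5/3})$ distinct sets $S_B\cap\Delta_v$.*

**Proof:** Put
$$m=2^k,\quad T=m^2,\quad\delta=4T,\quad U=m\delta,\quad\Gamma=8U,\quad A=4m\Gamma .$$
We consider the $m^3$ error targets $A+t$, where $t=\ell\delta+\xi$ for integers $0\le\ell<m$ and $0\le\xi<T$.

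If $B$ is the least size that meets a target, then $S_B$ is a smallest synopsis meeting it. So it suffices to build $T$ disjoint subtrees, called *blocks*, with this property: the part of a smallest synopsis inside any one block determines $(\ell,\xi)$.

**Tests.** A test $(c,\pm,\tau)$ has $c\in\{-1,0,1\}$ and $|\tau|\le2U$. It is a subtree of four items. Its top coefficient is $-g$, where $g=cm\Gamma\pm U$. Its left child is $A-U+\tau$, and its right child is $0$.

Incoming values will have the form $y=J\Gamma+y'$, with $J$ an integer, $|J|<2m$ and $|y'|<U$. Since $|y|+|g|\le A$, keeping the left child alone always meets the target. The test *passes* if the target is met with nothing kept, that is, if $|y-g|\le t+U-\tau$. This is equivalent to
$$J=cm\quad\text{and}\quad t\pm y'\ge\tau .$$
A smallest synopsis keeps one coefficient in each failed test and none in a passed test. It therefore maximizes the *value*, defined as the number of tests passed minus the number of coefficients kept outside tests.

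**The tree.** The average is $0$. The top $2k$ levels have coefficient $2^d+2^d\Gamma$ at depth $d<k$, and $2^d+2^{d-k}\delta$ at depth $k\le d<2k$. The blocks are rooted at depth $2k$.

Along the path to a block, let $s_d=1$ if the coefficient at depth $d$ is dropped, and $s_d=0$ otherwise. Let $\sigma_d$ be $+1$ for a left turn and $-1$ for a right turn. The block receives $I\Gamma+z\delta+r$, where
$$I=\sum_{d<k}\sigma_ds_d2^d,\qquad z=\sum_{d\ge k}\sigma_ds_d2^{d-k},\qquad r=\sum_d\sigma_ds_d2^d .$$
Thus $|I|,|z|<m$ and $|r|<T$.

Assign weights $a_v$ down to depth $2k$. The root has weight $2k+1$. The left and right children of $v$ have weights $a_v-1$ and $a_v+1$. All weights lie in $[1,4k+1]$.

Inside a block, level $i<k$ has coefficient $2^i\Gamma$. Below these levels are $m$ *sites*. Each site is a tree of zero coefficients with tests at the bottom, padded with zero subtrees. For a site $p$, let $\chi(p)$ be the number of left turns minus the number of right turns from the block root to $p$. Block $u$ contains two kinds of tests.

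- *Guards.* For each $c$, site $p$ has $k+1-c\chi(p)\ge1$ copies of $(c,+,-U)$. They pass exactly when $J=cm$.
- *Counters.* For each integer $j\in[-m,2m)$, take $a_u$ copies each of $(+,j\delta)$ and $(+,j\delta+T)$, and $2a_u$ copies of $(-,j\delta+2T)$. Spread these evenly over the sites. Install each at its site three times, once for each $c$.

Each site has $O(k)$ tests, so we can take $n=\Theta(km^3)$.

**Inside a block.** Consider the rule that drops a coefficient at level $i$ exactly when the current multiplier of $\Gamma$ is an odd multiple of $2^i$. It gives every site a multiplier $J_p\in\{-m,0,m\}$.

Every best solution follows this rule. Below a topmost violation, no $J_p$ is a multiple of $m$, so the value there is at most $0$. Following the rule instead passes a guard at each site, and keeps fewer coefficients than there are sites.

Suppose the rule drops $D$ coefficients. Each contributes $2^i(m/2^i)=m$ to $\sum_p\chi(p)J_p$, and $I$ contributes nothing. So $m(k+1)-D$ guards pass, while $m-1-D$ coefficients are kept. The difference is constant.

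Both $\xi+r$ and $\xi-r$ lie in $(-T,2T)$. The numbers of $+$ counters and of $-$ counters that pass are therefore
$$a_u\Big(2(\ell+z+m)+1+\Big\lfloor\frac{\xi+r}T\Big\rfloor\Big)\qquad\text{and}\qquad2a_u(\ell-z+m).\tag{1}$$
The value of the block is thus $a_u\lfloor(\xi+r)/T\rfloor$, plus a term that depends only on $u$ and $\ell$.

**Above the blocks.** At a node $v$ of depth $d$, let $r$ denote the sum above restricted to the ancestors of $v$, and put $f=\lfloor(\xi+r)/2^d\rfloor$. We claim that the best value under $v$ is $a_vf$, plus a term that depends only on $v$ and $\ell$.

This holds for $d=2k$. Assuming it for the children, and omitting their additive terms, the two choices at $v$ have these values:

| | keep $c_v$ | drop $c_v$ |
|---|---|---|
| $f$ even | $a_vf-1$ | $a_vf-1-a_v$ |
| $f$ odd | $a_vf-1-a_v$ | $a_vf-1$ |

This proves the claim, and shows that $c_v$ is dropped exactly when $f$ is odd. It follows from the root downwards that $2^d$ divides $\xi+r$ at depth $d$. At a block, therefore, $\xi+r\in\{0,T\}$.

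**Recovering the target.** Look at a smallest synopsis inside one block. The decisions along the path to any site give $I$ modulo $m$. This gives $s_0,\dots,s_{k-1}$, one bit at a time from the lowest.

The passed tests are those in which nothing is kept. By (1) they give $\ell+z$ and $\ell-z$, and hence $\ell$ and $z$. From $z$ we get $s_k,\dots,s_{2k-1}$. We now know $r$, and $\xi\equiv-r\pmod T$.

So each of the $m^2$ blocks has $m^3$ distinct subsets, and $m^5=\Omega((n/\log n)^{5/3})$. ∎

### 5.4 Pointwise measures

**Theorem 5.4** *For pointwise measures on real data, an encoding of optimum wavelet synopses for all budgets needs at least $n^2/16$ bits in the worst case. Bitmaps give an encoding of $O(n^2)$ bits.*

**Proof:** Divide the items into $N=n/4$ blocks of four. The average and the block roots are $0$. Every other coefficient at depth $d$ equals $2^{d/2}$. Call these coefficients *upper* or *lower* according to whether they lie above or below the block roots.

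Dropping any nonzero coefficient adds exactly $n$ to the squared error. Fix a budget $B=N+r$ with $0\le r<N$. The optima for squared error are exactly the sets of $B$ nonzero coefficients.

The reconstructed value of an item determines which of its nonzero ancestors are kept. Indeed, the even depths contribute distinct signed powers of two, and the odd depths contribute $\sqrt2$ times such powers. So, as in Theorem 4.6, a perturbation $f_i(z)=(x_i-z)^2+\eta b_i(z)$ can charge each item an arbitrary function of its kept nonzero ancestors. Subtracting a constant from its prescribed values ensures $b_i(x_i)=0$.

For a block $u$, let $t_u$ be the sum of $2^d$ over the depths $d$ of its kept upper ancestors. The mean of $t_u$ over the blocks is the number of upper coefficients kept.

Take an arbitrary $N\times N$ bit matrix, and let its entry $(u,t)$ designate one of the two lower coefficients of block $u$. Charge each item of $u$ the amount $(N-t_u)^2$. Charge it a further $n^3$ if it lies under the coefficient designated by $(u,t_u)$ and that coefficient is dropped.

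One further charge exceeds the total of all the others. Avoiding it takes a lower coefficient in every block, which leaves at most $r$ upper ones. By strict convexity, $\sum_u(N-t_u)^2\ge N(N-r)^2$, with equality only if every $t_u=r$. Equality is attained by keeping the whole levels given by the binary digits of $r$.

So the optimum for budget $N+r$ keeps exactly the lower coefficients designated by column $r$. An encoding must therefore determine all $N^2$ bits. ∎

## 6 Summary

Optimum synopses for different budgets can share most of their structure. For all budgets together, the worst-case size of a shared representation is $\Theta(n^{3/2})$ for histograms with additive error. For maximum absolute error wavelets it is $n^{5/3}$, up to logarithmic factors. For pointwise measures, encodings take $\Theta(n^{3/2})$ and $\Theta(n^2)$ bits respectively.

The bit lower bounds use losses with many parameters, and do not apply to a fixed $\ell_p$ norm. Three questions remain open:

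- What is the exponent for relative maximum error? Our upper bound is $7/4$.
- How much sharing is possible for wavelets under weighted $\ell_p$ errors?
- Can a structure that computes with the data during retrieval report V-Optimal histograms in $O(B)$ time from $n^{3/2-\Omega(1)}$ space?
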